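# A Short Proof of Optimal Regret for Online Non-Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convexity is not needed for $O(\sqrt T)$ regret. Yang, Deng, Hajiesmaili, Tan and Wong showed that regret $O(nDL\sqrt T)$ is attainable against $L$-Lipschitz costs on any set of diameter $D$ in $\mathbb R^n$. This paper derives their guarantee from one inequality about two points, followed by a telescoping sum. The player follows the leader perturbed by Gaussian noise, and the bound improves to $(\sqrt{\pi n/2}+1)DL\sqrt T$. The proof uses no chaining, no be-the-leader lemma and no stability estimate. Their theorem is worded for a particular algorithm, Online Recursive Weighting, so we also prove it for that algorithm with its original parameters. This second proof rests on a single invariant.

**Additional Key Words and Phrases:** Online non-convex learning, regret, perturbed leader, random playout, online recursive weighting

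## 1 INTRODUCTION

### 1.1 Background and Motivation

In Online Convex Optimization (OCO) [15], a player picks $T$ points from a bounded convex set, each before seeing the convex Lipschitz cost that will be charged for it. The *regret* is the amount she pays in excess of the best fixed point, and its optimal worst-case order is $\sqrt T$ [6].

The Online Non-Convex Learning (ONCL) problem drops both convexity assumptions. Yang et al. [14] proved that the order is still $\sqrt T$, using their Online Recursive Weighting (ORW) algorithm. Their main theorem is the following, with terms defined in Sections 2 and 5.1.

**Theorem 1.1** ([14, Theorem 4.1]). *Let the decision set have diameter $D$ in $\mathbb R^n$, and let the costs be $L$-Lipschitz. The ORW algorithm $\mathfrak R$, with grid depth $m$ and learning rate $\eta_t=\sqrt{n/t}$, satisfies*

$$
\mathrm{regret}_T(\mathfrak R)\le 2(1+\ln 2)\,nDL\sqrt T+2\ln 2\cdot nDL+\frac{\sqrt n}{2^m}DLT. \tag{1}
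$$

*For $m=\lceil\log_2\sqrt{nT}\rceil$, it satisfies*

$$
\mathrm{regret}_T(\mathfrak R)<(4n+1)DL\sqrt T+2nDL. \tag{2}
$$

### 1.2 Related Results

Exponential weighting on the whole decision set gives regret $O(\sqrt{T\log T})$ [8, 9]. The ORW algorithm removes the logarithm by running exponential weighting at every node of a tree. This construction also appears in the algorithmic chaining of Cesa-Bianchi et al. [3]. The analysis of one node in [14] uses Hoeffding's lemma, a log-sum-exp potential and two lemmas on changing the learning rate. It can be shortened with the argument of Chernov and Zhdanov presented in [4].

A second line of work uses the perturbed leader of Hannan [5] and Kalai and Vempala [7]. For non-convex costs, Agarwal, Gonen and Hazan [2] obtained regret of order $T^{2/3}$. Suggala and Netrapalli [12] obtained $O(n^{3/2}DL\sqrt T)$. Terenin and Negrea [13] reached order $\sqrt T$ on the cube with Gaussian process noise, by bounding the Hessian of a smoothed potential.

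The simplest earlier proof of the $\sqrt T$ rate known to us, and the closest to ours, is due to Hazan [6, Theorem 14.2]. It uses linear Gaussian noise of a fixed scale and gives $2DL\sqrt{nT}$. Like [12], it introduces a fictitious player who sees each cost in advance. The be-the-leader lemma bounds the regret of that player, a stability estimate bounds the gap to the real player, and the noise scale is chosen to balance the two.

### 1.3 Contributions and Techniques

Theorem 1.1 says that the bounds (1) and (2) are attainable, and that ORW attains them. We prove both statements from scratch.

The main simplification concerns the first statement. We show that one extra unit of Gaussian variance pays for one Lipschitz cost (Lemma 4.2). A player who starts with $T$ units and spends one per iteration therefore has a regret bound that telescopes with no error term. Table 1 compares this with earlier proofs.

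**Table 1.** Proofs of $O(\sqrt T)$ regret for the ONCL problem

| Proof | Main steps | Regret before discretization error |
|---|---|---|
| Yang et al. [14] | Hoeffding's lemma; potential; two learning-rate lemmas; sum over layers | $O(nDL\sqrt T)$ |
| Suggala and Netrapalli [12] | be-the-leader; two monotonicity lemmas; coordinatewise stability; balancing | $O(n^{3/2}DL\sqrt T)$ |
| Hazan [6] | be-the-leader; Gaussian stability estimate; balancing | $2DL\sqrt{nT}$ |
| Section 4 | two-point inequality; telescoping | $\sqrt{\pi/2}\,DL\sqrt{nT}$ |

Several ingredients are borrowed. Replacing the remaining iterations by noise and telescoping the resulting potential is the random playout method of Rakhlin, Shamir and Sridharan [11]; see also [1, 13]. From [6] we take the linear Gaussian noise and the idea of charging an iteration to a change in the optimal perturbed value. The $\sqrt n$ dependence is also already there. Dominating a Lipschitz increment by a random linear form is familiar from Maurer's contraction inequality [10]. Our contribution is the one-sided inequality of Lemma 4.2, which lets random playout handle non-convex costs directly.

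For the second statement, we keep the decomposition along a path of the tree [3, 14] and the use of Jensen's inequality from [4]. We observe that the average weight at each node never exceeds $e^n$. This invariant replaces the potential calculation of [14] and its three supporting appendices. It also avoids the compensated weights and the sum of learning rates in [4]. This part shortens the known route, whereas Section 4 takes a different one.

### 1.4 Basic Notation and Organization

We write $\|\cdot\|$ for the Euclidean norm. A function $f$ is *$L$-Lipschitz* if $|f(x)-f(y)|\le L\|x-y\|$ throughout its domain. The letters $g,g_1,g_2,\dots$ denote independent standard Gaussian vectors in $\mathbb R^n$. We use three elementary facts about them:

$$
\mathbb E|\langle g,v\rangle|=\sqrt{2/\pi}\,\|v\|,\qquad \mathbb E\|g\|\le\sqrt n,\qquad \sqrt s\,g_t+g\ \overset{d}{=}\ \sqrt{s+1}\,g\quad(s\ge0).
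$$

Section 2 fixes the model. Sections 3 and 4 describe and analyze the Gaussian player. Section 5, which is independent of them, treats ORW. Section 6 gives two extensions, and Section 7 concludes.

## 2 PROBLEM SETTING OF ONLINE NON-CONVEX LEARNING

Let $\mathcal K\subset\mathbb R^n$ have diameter $D>0$, and let $L>0$. At iteration $t$, an algorithm $\mathfrak A$ knows the $L$-Lipschitz costs $f_1,\dots,f_{t-1}:\mathcal K\to\mathbb R$. It draws a point $x_t\in\mathcal K$ and then learns $f_t$. Put $F_t=f_1+\dots+f_t$ and $F_0=0$. As in [14],

$$
\mathrm{regret}_T(\mathfrak A)=\sup_{f_1,\dots,f_T}\Big\{\sum_{t=1}^T\mathbb E f_t(x_t)-\inf_{\mathcal K}F_T\Big\}.
$$

In all proofs we fix an arbitrary sequence of costs.

Both algorithms below play the sample points of [14]. Enclose $\mathcal K$ in a cube of side $D$ and bisect all sides $l$ times, which partitions the cube into $2^{nl}$ sub-cubes. Their nonempty intersections with $\mathcal K$ are the *cells of layer $l$*, and each has diameter at most $\sqrt nD/2^l$. Choose one *sample point* in each cell of layer $m$, and call this finite set $\mathcal S$. By the Lipschitz condition,

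$$
\min_{\mathcal S}F_T\le\inf_{\mathcal K}F_T+\frac{\sqrt n}{2^m}DLT. \tag{3}
$$

For $m=\lceil\log_2\sqrt{nT}\rceil$, the last term is at most $DL\sqrt T$.

## 3 GAUSSIAN PLAYOUT ALGORITHM

Put $c=\sqrt{2\pi}\,L$, and let $s_t=T-t$ be the number of iterations that remain after iteration $t$.

**Algorithm 1** (Gaussian Playout, $\mathfrak G$). At iteration $t$, draw $g_t$ and play

$$
x_t\in\arg\min_{z\in\mathcal S}\big\{F_{t-1}(z)+c\sqrt{s_t}\,\langle g_t,z\rangle\big\},
$$

breaking ties by a fixed order on $\mathcal S$.

Like ORW, the algorithm reads the costs only at the sample points. It does not use the layers above them.

## 4 REGRET ANALYSIS FOR THE GAUSSIAN PLAYOUT ALGORITHM

**Theorem 4.1.** *For every $m\ge0$,*

$$
\mathrm{regret}_T(\mathfrak G)\le\sqrt{\pi/2}\;DL\sqrt{nT}+\frac{\sqrt n}{2^m}DLT.
$$

*For $m=\lceil\log_2\sqrt{nT}\rceil$, the regret is at most $(\sqrt{\pi n/2}+1)DL\sqrt T$.*

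*Remark 1. (Strength of the bounds)* These bounds are smaller than (1) and (2), respectively, for all $n$, $m$ and $T$.

The proof needs one lemma.

**Lemma 4.2.** *Let $x$ minimize a function $H:\mathcal S\to\mathbb R$, and let $f$ be $L$-Lipschitz. Then*

$$
f(x)\le\min_{\mathcal S}(H+f)-\mathbb E\min_{z\in\mathcal S}\{H(z)+c\langle g,z\rangle\}.
$$

*Proof.* Let $y$ minimize $H+f$. Keep only the points $x$ and $y$ in the last minimum, and use $H(x)\le H(y)$. Since $\min\{a,b\}=\frac12(a+b)-\frac12|a-b|$ and $g$ has mean zero,

$$
\begin{aligned}
\mathbb E\min_{z\in\mathcal S}\{H(z)+c\langle g,z\rangle\}
&\le H(y)+c\,\mathbb E\min\{\langle g,x\rangle,\langle g,y\rangle\}\\
&=H(y)-\tfrac c2\,\mathbb E|\langle g,x-y\rangle|\\
&=H(y)-L\|x-y\|\ \le\ H(y)+f(y)-f(x).\qquad\square
\end{aligned}
$$

*Proof of Theorem 4.1.* Define

$$
V_t(s)=\mathbb E\min_{z\in\mathcal S}\{F_t(z)+c\sqrt s\,\langle g,z\rangle\}.
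$$

For fixed $g_t$, apply Lemma 4.2 to $x=x_t$, $f=f_t$ and $H=F_{t-1}+c\sqrt{s_t}\langle g_t,\cdot\rangle$. Then average over $g_t$. Because $\sqrt{s_t}\,g_t+g$ is distributed as $\sqrt{s_t+1}\,g$, we get

$$
\mathbb Ef_t(x_t)\le V_t(s_t)-V_{t-1}(s_t+1). \tag{4}
$$

With $s_t=T-t$, the right side telescopes:

$$
\sum_{t=1}^T\mathbb Ef_t(x_t)\le V_T(0)-V_0(T)=\min_{\mathcal S}F_T+cw\sqrt T,
\qquad\text{where } w=-\mathbb E\min_{z\in\mathcal S}\langle g,z\rangle .
$$

By the symmetry of $g$, we have $2w=\mathbb E\max_{y,z\in\mathcal S}\langle g,y-z\rangle\le D\,\mathbb E\|g\|\le D\sqrt n$. Hence $cw\le\sqrt{\pi/2}\,DL\sqrt n$, and (3) finishes the proof. $\square$

*Remark 2. (Why stability is not needed)* Without convexity, the new leader $y$ can be far from the old leader $x$, and the player can lose up to $L\|x-y\|$. The extra noise lowers the expected minimum below $H(y)$ by at least the same amount. The distance cancels and never has to be estimated.

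## 5 ONLINE RECURSIVE WEIGHTING

We now prove Theorem 1.1 for the algorithm named in it.

### 5.1 Recursive Choosing Policy

The cells form a tree with root $\mathcal K$, in which each cell has at most $2^n$ children. On a cell of layer $l$, each cost varies by at most

$$
b_l=\sqrt nDL/2^l .
$$

At iteration $t$, ORW walks at random from the root down to layer $m$ and plays the sample point it reaches. Let $h_t(v)$ be the expected value of $f_t$ at the end of this walk when it starts from the cell $v$. From a cell $v$ of layer $l<m$, the walk moves to the child $u$ with probability

$$
p_t(u)\ \propto\ \exp\Big(-\frac{\eta_t}{b_l}\sum_{\tau<t}h_\tau(u)\Big). \tag{5}
$$

This is the rule in Equations (4)–(7) of [14]. Their normalizer for the children of $v$ equals $b_l$. They also subtract from $h_\tau(u)$ the least cost of a sample point in $v$, but this term is common to all children and cancels in (5).

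### 5.2 Regret Analysis

**Theorem 5.1.** *With $\eta_t=\sqrt{n/t}$ and any $m\ge0$,*

$$
\mathrm{regret}_T(\mathfrak R)\le 2(1+\ln2)\,nDL\sqrt T+\frac{\sqrt n}{2^m}DLT .
$$

This is (1) without its middle term. Since $2(1+\ln 2)<4$, it also gives (2), and hence all of Theorem 1.1.

*Proof.* Fix a cell $v$ of layer $l<m$. For each child $u$, put

$$
r_t(u)=\frac{h_t(v)-h_t(u)}{b_l},\qquad R_t(u)=\sum_{\tau\le t}r_\tau(u).
$$

Both $h_t(v)$ and $h_t(u)$ are averages of $f_t$ over points of $v$, so $|r_t(u)|\le1$. Write $\operatorname{avg}$ for the uniform average over the children of $v$. We claim that

$$
\operatorname{avg}e^{\eta_tR_t}\le e^n\qquad\text{for all }t\ge1. \tag{6}
$$

By (5), $p_t$ is proportional to $e^{\eta_tR_{t-1}}$. The identity $h_t(v)=\sum_up_t(u)h_t(u)$ therefore says that $\operatorname{avg}(r_te^{\eta_tR_{t-1}})=0$. For $|r|\le1$, convexity gives $e^{\eta r}\le\cosh\eta+r\sinh\eta$, and $\cosh\eta\le e^{\eta^2/2}$. Hence

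$$
\operatorname{avg}e^{\eta_tR_t}\le e^{n/(2t)}\operatorname{avg}e^{\eta_tR_{t-1}}.
$$

For $t=1$ the last average is $1$, so (6) holds. For $t\ge2$ we have $\eta_t=\theta\eta_{t-1}$ with $\theta=\sqrt{1-1/t}\le1-1/(2t)$. Jensen's inequality and induction bound the last average by $(\operatorname{avg}e^{\eta_{t-1}R_{t-1}})^\theta\le e^{n-n/(2t)}$. This proves (6).

There are at most $2^n$ children, so (6) gives $e^{\eta_TR_T(u)}\le(2e)^n$ for each of them. Equivalently,

$$
\sum_{t=1}^T\big(h_t(v)-h_t(u)\big)\le(1+\ln2)\sqrt{nT}\;b_l .
$$

Add these inequalities along the path from the root to the cell of the best sample point. The left sides telescope to $\sum_t\mathbb Ef_t(x_t)-\min_{\mathcal S}F_T$, and $\sum_lb_l\le2\sqrt nDL$. Now apply (3). $\square$

## 6 EXTENSIONS

### 6.1 Unknown Time Horizon

For fixed $m$, the choices of ORW do not depend on $T$. The Gaussian player can have the same property if its noise grows with time, as in [1].

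**Theorem 6.1.** *Algorithm 1 with $s_t=t$ has regret at most $\sqrt{2\pi}\,DL\sqrt{nT}+\sqrt nDLT/2^m$ for every $T$.*

Since $\sqrt{2\pi}<2(1+\ln2)$, this is again smaller than (1).

*Proof.* Inequality (4) holds for any $s_t\ge0$. The minimum of a sum is at least the sum of the minima, so

$$
V_{t-1}(t+1)\ge V_{t-1}(t-1)-cw\big(\sqrt{t+1}-\sqrt{t-1}\big).
$$

Substituting this in (4) and summing gives

$$
\sum_{t=1}^T\mathbb Ef_t(x_t)\le V_T(T)+cw\big(\sqrt{T+1}+\sqrt T-1\big)\le\min_{\mathcal S}F_T+2cw\sqrt T .
$$

Here $V_0(0)=0$, and $V_T(T)\le\min_{\mathcal S}F_T$ because the noise has mean zero. Conclude with $2w\le D\sqrt n$ and (3). $\square$

### 6.2 Removing the Grid

The finiteness of $\mathcal S$ served only to provide measurable minimizers. In Theorem 6.1 we may instead take $\mathcal S$ to be the closure of $\mathcal K$, to which the costs extend with the same Lipschitz constant. Minimizers then exist by compactness. Each is a supergradient of the concave function $a\mapsto\min_z\{F_{t-1}(z)+\langle a,z\rangle\}$, which is differentiable almost everywhere. So $x_t$ is almost surely unique and is measurable.

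For closed $\mathcal K$, the regret is thus at most $\sqrt{2\pi}\,DL\sqrt{nT}$ for every $T$. Otherwise, round $x_t$ to a finite $2^{-t}D$-net in $\mathcal K$, which adds at most $DL$ in total. In both cases the bound is below the guarantee $(6n+2\sqrt n)DL\sqrt T$ that [14, Theorem 5.1] gives for the adaptive version of ORW.

## 7 CONCLUSION

The optimal $\sqrt T$ regret for the ONCL problem follows from comparing two points, the old leader and the new one, under one extra Gaussian perturbation. This yields the bounds of Yang et al. with better constants and without a stability analysis. Their bounds for ORW itself follow from the invariant (6), summed along one path of the tree.

## REFERENCES

[1] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. In *COLT*, 2014. arXiv:1405.6076.

[2] N. Agarwal, A. Gonen, and E. Hazan. Learning in non-convex games with an optimization oracle. In *COLT*, 2019. arXiv:1810.07362.

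[3] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. In *COLT*, 2017. arXiv:1702.08211.

[4] A. Chernov. On Theorem 2.3 in "Prediction, Learning, and Games" by Cesa-Bianchi and Lugosi. arXiv:1011.5668, 2010.

[5] J. Hannan. Approximation to Bayes risk in repeated play. In *Contributions to the Theory of Games III*, pages 97–139, 1957.

[6] E. Hazan. *Introduction to Online Convex Optimization*. arXiv:1909.05207, revised version containing Chapter 14.

[7] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

[8] W. Krichene, M. Balandat, C. Tomlin, and A. Bayen. The Hedge algorithm on a continuum. In *ICML*, pages 824–832, 2015.

[9] O.-A. Maillard and R. Munos. Online learning in adversarial Lipschitz environments. In *ECML PKDD*, pages 305–320, 2010.

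[10] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

[11] A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. In *NIPS*, pages 2141–2149, 2012.

[12] A. S. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. In *ALT*, 2020. arXiv:1903.08110.

[13] A. Terenin and J. Negrea. Bayesian algorithms for adversarial online learning: From finite to infinite action spaces. arXiv:2502.14790, 2025.

[14] L. Yang, L. Deng, M. H. Hajiesmaili, C. Tan, and W. S. Wong. An optimal algorithm for online non-convex learning. *Proc. ACM Meas. Anal. Comput. Syst.*, 2(2), Article 25, 2018.

[15] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, pages 928–936, 2003.
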